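# Can a Corrupted Source Outscore a Clean One?

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to learn from untrusted sources is to weight each source by its empirical discrepancy to a small reference dataset. The discrepancy is computed by flipping the labels of the source and fitting a classifier to the merged data, in practice with the square loss. We ask whether a corrupted source can obtain a better score than a source that samples from the target distribution itself. For the exact discrepancy it can, by a constant factor, and a single such source can receive all the weight. For the optimal value of the square-loss relaxation it cannot. When the datasets are merged by coin flips, clean sources exactly minimize the expected rank-adjusted score, in every dimension and at every sample size. With high probability, no source gains more than a fraction of the clean score that vanishes as the dimension grows. Neither result assumes anything about the two distributions. Both follow from distribution-free inequalities for the training loss of least squares.

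## 1. Introduction

A learner who collects data from external providers has to decide how much to rely on each of them. Konstantinov & Lampert (2019) base this decision on a small trusted dataset. Every source receives a score, its empirical discrepancy to the trusted data, and sources with lower scores receive larger weights.

The score is a training accuracy, so it is inflated by overfitting. For linear classifiers in dimension $d$ and datasets of size $m$, even a clean source can have a score of order $\sqrt{d/m}$. This is also the order of the error of learning from the reference data alone. Uniform convergence therefore says nothing about the ranking of the sources at the scale where they could be useful.

An inflation common to all sources would be harmless, because the weights depend only on differences of scores. However, a provider chooses its own distribution, and so influences how much overfitting takes place.

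In this paper we ask *whether a corrupted source can look more trustworthy than a clean one*. The answer depends on what appears to be an implementation detail: in their appendix, Konstantinov and Lampert replace the 0/1-loss by the square loss to make the score computable. We show that the exact discrepancy can be manipulated, while *the optimal value of this relaxation cannot*.

Intuitively, least squares fits one unit of pure label noise per dimension, whatever the inputs are. A clean source produces pure noise in the merged data. To score better, a corrupted source would have to produce labels that are *harder to fit than random ones*. Such labels exist for fixed inputs, but we prove that no i.i.d. distribution produces them. This holds exactly in expectation (Theorem 1), and up to a lower-order term with high probability (Theorem 2).

We then derive guarantees for the resulting weights. We also show that the exact property fails for the hinge, logistic and exponential losses.

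## 2. Related work

Discrepancy distances come from domain adaptation (Ben-David et al., 2010; Mohri & Muñoz Medina, 2012). Their empirical versions are used to weight data (Konstantinov & Lampert, 2019; Awasthi et al., 2023) and to filter it (Konstantinov et al., 2020). Jain & Orlitsky (2020) obtain near-optimal learning rates by processing all sources jointly when most are clean. Bun et al. (2026) study distribution testing in such distances. Our subject is how a fitted score orders the sources, below the scale of its uniform estimation error.

It is known that empirical distances need not be minimized by the true distribution. This was shown for the Kolmogorov–Smirnov test by Gordon & Klebanov (2010) and for the Wasserstein distance by Bellemare et al. (2017). Kernel U-statistics avoid the problem by construction, because they fit nothing to the data (Gretton et al., 2012).

The relaxed score is a form of Hotelling's statistic. Its upper tail is understood for symmetric distributions (Eaton & Efron, 1970; Pinelis, 1994), which correspond to clean sources. Its high-dimensional limit is known under moment and independence conditions (Bai & Saranadasa, 1996; Pan & Zhou, 2011). An untrusted source need not satisfy any of these.

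The closest results we know are those of Jonsson (2010) and Wagner & Welzl (2001). We compare with them after Theorem 1.

## 3. Scoring untrusted sources

### 3.1. Theory

**Setup.** Inputs lie in $\mathbb R^d$ and labels in $\{-1,1\}$. The class $\mathcal H$ consists of the linear classifiers, which predict $1$ exactly when $\langle w,x\rangle\ge0$.

The reference dataset $S_T$ contains $m$ i.i.d. points from a target distribution $\mathcal D_T$. For $i=1,\dots,N$, the dataset $S_i$ contains $m$ i.i.d. points from an arbitrary distribution $\mathcal D_i$, independently of $S_T$. Larger datasets can be subsampled. Source $i$ is *clean* if $\mathcal D_i=\mathcal D_T$.

Write $\epsilon_i,\epsilon_T$ for the expected 0/1-losses. The discrepancy is $d_{\mathcal H}(\mathcal D_i,\mathcal D_T)=\sup_{h\in\mathcal H}|\epsilon_i(h)-\epsilon_T(h)|$. Given scores $s_i$ and $\lambda>0$, the weights solve

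$$\min_{\alpha\ge0,\ \sum_i\alpha_i=1}\ \sum_{i=1}^N\alpha_is_i+\frac{\lambda}{\sqrt m}\|\alpha\|_2. \tag{1}$$

**Two scores.** Flip the labels of $S_i$ and merge it with $S_T$. This gives points $(x_j,y_j)$, $j\le n=2m$. Let $\mathcal M_i$ be the corresponding equal mixture of $\mathcal D_T$ and the label-flipped $\mathcal D_i$. The empirical and true discrepancies are then

$$d_{\mathcal H}(S_i,S_T)=\sup_{h\in\mathcal H}\Big|\frac1n\sum_jy_jh(x_j)\Big|,\qquad d_{\mathcal H}(\mathcal D_i,\mathcal D_T)=\sup_{h\in\mathcal H}\big|\mathbb E_{\mathcal M_i}\,yh(x)\big|. \tag{2}$$

The *least-squares score* and its population version are

$$q_i=1-\min_w\frac1n\sum_j\big(y_j-\langle w,x_j\rangle\big)^2,\qquad \Delta_i^2=1-\min_w\mathbb E_{\mathcal M_i}\big(y-\langle w,x\rangle\big)^2. \tag{3}$$

Let $P$ be the orthogonal projection onto the column space of the matrix with rows $x_j^\top$. Denote its rank by $r_i$ and its diagonal entries, the *leverages*, by $p_j$. Then

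$$nq_i=y^\top Py=r_i+W,\qquad W=\sum_{j\ne k}y_jP_{jk}y_k. \tag{4}$$

**The expected score.** For an exact statement we merge the data by coin flips: each point is taken from the reference data or from the source with probability $1/2$. For any $n\le m$ this gives $n$ i.i.d. points from $\mathcal M_i$.

**Theorem 1.** *Let $q_i$ be computed from $n\ge2$ i.i.d. points of $\mathcal M_i$. Let $\ell^2\le d/(n-1)$ be the expected squared leverage of a point in a sample of size $n-1$. For all $\mathcal D_T$ and $\mathcal D_i$,*

$$\mathbb E\Big[q_i-\frac{r_i}{n}\Big]\ \ge\ (\Delta_i-\ell)_+^2\ \ge\ 0,$$

*and the left-hand side is zero for a clean source.*

*If $n\ge d+2$, the left-hand side is zero if and only if $yx$ and $-yx$ have the same law under $\mathcal M_i$. If in addition the first input coordinate is a constant intercept, this is equivalent to $d_{\mathcal H}(\mathcal D_i,\mathcal D_T)=0$.*

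The proof is in Appendix A. The rank is observed, so it can be subtracted from the score. If $n\ge d$ and neither input distribution gives mass to a proper subspace, then $r_i=d$ and no adjustment is needed.

The equality case is stronger than one might expect. The population quantity $\Delta_i$ vanishes whenever the source matches the single vector $\mathbb E_{\mathcal D_T}[yx]$. At finite sample sizes, the expected score nevertheless has exactly the zero set of the 0/1 discrepancy.

Jonsson (2010) proved that $\mathbb E[(\sum_jz_j)^2/\sum_jz_j^2]\ge1$ for nonzero i.i.d. real variables, with equality only under symmetry. Theorem 1 extends this to every dimension and adds a quantitative gap. Wagner & Welzl (2001) proved a result of the same kind for a different quantity. In our terms, random labels minimize the probability that an i.i.d. sample with a density is linearly separable.

The coin flips are needed for exactness. Take fixed sizes, $x\equiv1$, and mean labels $\mu_T,\mu_i$. Then $\mathbb E[nq_i]=1-\frac12(\mu_T^2+\mu_i^2)+\frac m2(\mu_T-\mu_i)^2$, which is generally not minimized at $\mu_i=\mu_T$.

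**The realized score.** Theorem 1 leaves open that a source usually scores very well and pays for it with rare, very large scores. The next result excludes this, for the original merged sample of size $n=2m$.

Let $\hat\ell_i^{\,2}=\frac1n\sum_jp_j^2$. Let $w_i^*$ attain the population minimum in (3), and let $B_i\in[4,\infty]$ be an almost sure bound on $|\langle w_i^*,x\rangle|$ under $\mathcal M_i$.

**Theorem 2.** *Let $\delta\in(0,1)$, suppose that $L=\log(24mN/\delta)\le d$, and put*

$$\zeta=160\,\frac dn\Big(\frac Ld\Big)^{1/3}.$$

*For all $\mathcal D_T,\mathcal D_1,\dots,\mathcal D_N$, with probability at least $1-\delta$:*

*(a) every source satisfies $q_i\ge r_i/n-\zeta$;*

*(b) every clean source satisfies $q_i\le r_i/n+\zeta$;*

*(c) every source satisfies $q_i\ge r_i/n+\Delta_i^2/B_i-\hat\ell_i^{\,2}-\zeta$.*

The proof is in Appendix B. If the reference inputs span $\mathbb R^d$, then $r_i=d$ whatever the source does. Every source then has at least $1-O((L/d)^{1/3})$ times the score of every clean source.

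Part (b) is classical, and the main content is part (a). It requires no moments, no symmetry and no bound on the leverages. We are not aware of an earlier lower-tail bound for Hotelling's statistic in this generality. The constants are not optimized, and the bound is informative only for large $d/L$.

### 3.2. From bounds to weights

We now use $s_i=q_i$ in (1), for the $N$ untrusted sources.

**Corollary 1.** *Suppose that $k\ge1$ sources are clean, that the reference inputs span $\mathbb R^d$, and that the conclusions of Theorem 2 hold. For $\lambda=4\zeta\sqrt{Nm}$:*

*(i) every clean source receives at least half as much weight as any other source, and hence $\sum_i\alpha_i^2\le2/k$;*

*(ii) every source with positive weight satisfies $\Delta_i^2/B_i\le6\zeta\sqrt{N/k}+\hat\ell_i^{\,2}$.*

**Discussion.** Part (i) holds under arbitrary corruption of inputs and labels, and the choice of $\lambda$ does not depend on $k$.

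Part (ii) is easiest to interpret when only labels are corrupted and the inputs have second moments. Then $4\Delta_i^2$ is the excess target square loss of the best linear predictor for source $i$. By convexity, the minimizer of the $\alpha$-weighted expected square loss has excess target loss at most $4\sum_i\alpha_i\Delta_i^2$. If $N/k$ and the $B_i$ are bounded and the leverages are $O(d/m)$, this bias is

$$O\Big(\frac{d^{2/3}L^{1/3}}m+\frac{d^2}{m^2}\Big).$$

For $L\ll d\ll m$ it is of smaller order than $d/m$, the usual rate of least squares on the reference data alone.

A source that also corrupts its inputs can be harmful and still nearly tie with the clean ones. The theorems prevent it from being substantially preferred, but they do not guarantee that it is rejected.

### 3.3. Scoring private or decentralized data

The score depends on each dataset only through $\sum_jy_jx_j$ and $\sum_jx_jx_j^\top$. It can therefore be computed from one message per source, without disclosing the reference data.

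The i.i.d. assumption matters here. A source that sees $S_T$ before fixing its dataset can copy it and obtain $q_i=0$. If the reference data is to be shared, the sources must commit to their datasets first.

## 4. Comparison with other scores

### 4.1. The exact discrepancy

A source that orders all hypotheses in reverse can obtain the best empirical discrepancy.

**Proposition 1.** *There are absolute constants $C,c>0$ such that for $d\ge C$ and $m\ge Cd$ there exist $\mathcal D_T,\mathcal D_1$ with*

$$\epsilon_1(h)=1-\epsilon_T(h)\ \text{ for all }h\in\mathcal H,\qquad d_{\mathcal H}(\mathcal D_1,\mathcal D_T)=0.01\sqrt{d/m},$$

*and the following property. If sources $2,\dots,N$ are clean, then with probability at least $1-Ne^{-cd}$,*

$$d_{\mathcal H}(S_1,S_T)\le0.42\sqrt{d/m},\qquad d_{\mathcal H}(S_i,S_T)\ge0.56\sqrt{d/m}\quad(i\ge2).$$

*With these scores, (1) gives all the weight to source 1 whenever $\lambda<0.14\sqrt d$.*

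The order of this advantage is the largest possible, since a clean score is itself $O(\sqrt{d/m})$. The corrupted source concentrates most of its mass on one input, which leaves the classifier less noise to fit. On the same example, for large $d/L$ and $m/(dL)$, the least-squares score ranks this source *last* (Appendix C).

In this example the least-squares solution also attains the supremum in (2). Solving the relaxation and then reporting the 0/1-loss of its solution therefore gives no protection. One has to report the relaxed value.

### 4.2. Other convex relaxations

For a margin loss $\phi$, define the score $q_i^\phi=\phi(0)-\inf_w\frac1n\sum_j\phi(y_j\langle w,x_j\rangle)$. The choice $\phi(u)=(1-u)^2$ gives $q_i$.

**Proposition 2.** *Let $\phi:\mathbb R\to[0,\infty)$ be convex and non-increasing, with $\inf\phi<\phi(0)$. Merge the data by coin flips. For every $n\ge2$ there are a target and a source with $d=1$ and positive inputs, such that the source has a strictly smaller expected score $q^\phi_i$ than a clean source.*

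The rank is always one here. So Theorem 1 fails for the hinge, squared hinge, logistic and exponential losses.

## 5. Conclusion

The exact empirical discrepancy can prefer a corrupted source to a clean one by a constant factor. The rank-adjusted value of its square-loss relaxation never does so in expectation under coin-flip merging, and with high probability does so only by a lower-order amount. The relaxation therefore has a statistical justification as well as a computational one.

We have not determined the exact size of this lower-order amount. Theorem 2 gives $d^{2/3}/n$ up to logarithms, while the score of a clean source typically fluctuates by $\sqrt d/n$. We also leave open whether quadratic losses are the only convex losses for which clean sources always minimize the expected score.

## A. Proof of Theorem 1

We drop the index $i$. First we show that, given all other inputs, an off-diagonal entry of $P$ is a positive semidefinite kernel in the two remaining inputs. For a positive definite matrix $A$, define

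$$K_A(x,x')=x^\top(A+xx^\top+x'x'^\top)^{-1}x'.$$

By Cauchy–Schwarz, $|K_A|\le1$.

**Lemma 1.** *Let $(x,y)$ and $(x',y')$ be i.i.d. with $|y|\le1$, and put $v=A^{-1/2}x$. Then*

$$\mathbb E\big[yy'K_A(x,x')\big]=\sum_{s=0}^\infty\bigg\|\mathbb E\,\frac{y\,v^{\otimes(2s+1)}}{(1+\|v\|^2)^{s+1}}\bigg\|^2\ \ge\ b_A^\top A^{-1}b_A,\qquad b_A=\mathbb E\,\frac{yx}{1+x^\top A^{-1}x}.$$

*Proof.* Let $G$ be the $2\times2$ Gram matrix of $v$ and $v'=A^{-1/2}x'$. Then $K_A(x,x')$ is the off-diagonal entry of $G(I+G)^{-1}=I-(I+G)^{-1}$. Hence

$$K_A(x,x')=\frac{\langle v,v'\rangle}{(1+\|v\|^2)(1+\|v'\|^2)-\langle v,v'\rangle^2}=\sum_{s\ge0}\frac{\langle v,v'\rangle^{2s+1}}{(1+\|v\|^2)^{s+1}(1+\|v'\|^2)^{s+1}}.$$

All terms have the same sign, so the partial sums are bounded by $1$ in absolute value and we may integrate term by term. Since $\langle v,v'\rangle^{2s+1}=\langle v^{\otimes(2s+1)},v'^{\otimes(2s+1)}\rangle$, independence gives the identity. Keeping only the term $s=0$ gives the inequality. ∎

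**The inequality.** By (4), $\mathbb EW=n(n-1)\,\mathbb E[y_1y_2P_{12}]$. For $\eta>0$ put $A=\eta I+\sum_{j\ge3}x_jx_j^\top$. As $\eta\to0$, we have $K_A(x_1,x_2)\to P_{12}$. Lemma 1 and bounded convergence give

$$\mathbb E[y_1y_2P_{12}\mid x_3,\dots,x_n]\ge0. \tag{5}$$

Now suppose $\Delta>\ell$ and let $w=w^*/\Delta$. Then $\mathbb E\langle w,x\rangle^2=1$ and $\mathbb E\,y\langle w,x\rangle=\Delta$.

We have $(1+x_1^\top A^{-1}x_1)^{-1}=1-p$, where $p=x_1^\top(A+x_1x_1^\top)^{-1}x_1$ is at most the leverage of $x_1$ among $x_1,x_3,\dots,x_n$. By Cauchy–Schwarz, $\mathbb E\langle w,b_A\rangle\ge\Delta-\ell$. Also $\mathbb E\,w^\top Aw\le n-1$ for small $\eta$.

Apply $b^\top A^{-1}b\ge2\beta\langle w,b\rangle-\beta^2w^\top Aw$ with $\beta=(\Delta-\ell)/(n-1)$. This gives

$$\mathbb E\big[y_1y_2K_A(x_1,x_2)\big]\ge\frac{(\Delta-\ell)^2}{n-1}.$$

Letting $\eta\to0$ yields $\mathbb EW\ge n(\Delta-\ell)^2$. Leverages lie in $[0,1]$ and sum to at most $d$, so $\ell^2\le d/(n-1)$.

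**The equality case.** Put $z_j=y_jx_j$. Then $y_1y_2P_{12}=z_1^\top(\sum_jz_jz_j^\top)^+z_2$ is odd in $z_1$. So $\mathbb EW=0$ if $z$ is symmetric, which is the case for a clean source.

Conversely, let $n\ge d+2$ and $\mathbb EW=0$. Work in the linear span of the support of $x$. With positive probability $x_3,\dots,x_n$ span this space. The left-hand side of (5) vanishes almost surely, so all terms of the series in Lemma 1 vanish for some positive definite $A$.

Put $u=A^{-1/2}z/\sqrt{1+z^\top A^{-1}z}$. We obtain

$$\mathbb E\Big[\sqrt{1-\|u\|^2}\;u^{\otimes(2s+1)}\Big]=0\qquad\text{for all }s\ge0.$$

A finite measure on the unit ball is determined by its moments. Hence the law of $u$, weighted by $\sqrt{1-\|u\|^2}$, is symmetric. The weight is even and positive, and the map $z\mapsto u$ is odd and injective. So $z$ is symmetric.

Finally, suppose the first coordinate of $x$ equals $1$. Then $z$ determines $(x,y)$, and $z$ is symmetric exactly when the signed measure $\sigma(E)=\mathbb E[y\,\mathbf 1\{x\in E\}]$ is zero. By (2), the discrepancy is zero exactly when $\sigma$ has total mass zero and vanishes on all closed affine halfspaces in the remaining coordinates. By the Cramér–Wold theorem, this is equivalent to $\sigma=0$. ∎

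## B. Proof of Theorem 2

We first treat a Poisson number of points, and allow labels in $[-1,1]$.

**Proposition 3.** *Let $\mathcal M$ be any distribution on $\mathbb R^d\times[-1,1]$. Compute $W=\sum_{j\ne k}y_jP_{jk}y_k$ from a Poisson number of i.i.d. points of $\mathcal M$, with any mean $\tau_0>0$. Then for $0<t_0\le1$,*

$$\log\mathbb E\,e^{-t_0W}\le90\,d\,t_0^{3/2}.$$

As in Herbst's argument, we derive a differential inequality for the Laplace transform. The difficulty is that deleting one point can increase $W$ by an amount comparable to the sample size. We absorb such points by varying the mean sample size together with the Laplace parameter.

*Proof.* Fix $\eta>0$. For a sample $\xi$, put $V=\eta I+\sum_jx_jx_j^\top$. Within this proof, let $P_{jk}=x_j^\top V^{-1}x_k$ and $p_j=P_{jj}<1$, and define $W$ accordingly. Then $P^2\preceq P$, $\operatorname{tr}P\le d$ and $W\ge-d$. By bounded convergence as $\eta\to0$, it suffices to prove the bound for this version.

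Let $\xi$ have mean size $\tau$, let $0\le t\le1$, and let $\xi^j$ be $\xi$ without its $j$-th point. Define

$$\Psi=e^{-tW},\qquad \Phi(t,\tau)=\mathbb E\Psi,\qquad \rho_j=1-\frac{\Psi(\xi^j)}{\Psi(\xi)},\qquad g_j=\sum_{k\ne j}P_{jk}y_k,\qquad a_j=y_jg_j.$$

Thus $W=\sum_ja_j$. We use the Mecke equation (Last & Penrose, 2017, Theorem 4.1):

$$\mathbb E\sum_jf\big((x_j,y_j),\xi^j\big)=\tau\,\mathbb Ef\big((x,y),\xi\big),$$

where $(x,y)\sim\mathcal M$ is independent of $\xi$. All integrands below are bounded by polynomials in the sample size. In particular $\Phi$ is continuously differentiable, and differentiating its Poisson series gives

$$\partial_t\Phi=-\mathbb E[\Psi W],\qquad \tau\,\partial_\tau\Phi=\mathbb E\Big[\Psi\sum_j\rho_j\Big]. \tag{6}$$

**Step 1: positivity under the weight $\Psi$.** Put $b=\tau b_V$, with $b_V$ as in Lemma 1, and $\bar a_k=y_kx_k^\top V^{-1}b$. By the Sherman–Morrison formula,

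$$\bar a_k=\tau\,\mathbb E_{(x,y)}\big[y_k\,y\;x_k^\top(V+xx^\top)^{-1}x\big]=\tau\,\mathbb E_{(x,y)}\big[y_k\,y\,K_{V(\xi^k)}(x_k,x)\big].$$

The Mecke equation and the first expression give

$$\mathbb E\Big[\Psi\sum_ja_j(1-\rho_j)\Big]=\mathbb E\sum_ja_j\Psi(\xi^j)=\mathbb E\Big[\Psi\sum_k\bar a_k\Big].$$

The Mecke equation, the second expression and Lemma 1 give

$$\mathbb E\Big[\Psi\sum_k\bar a_k(1-\rho_k)\Big]=\tau^2\,\mathbb E\big[\Psi\,yy'K_V(x,x')\big]\ge\mathbb E\big[\Psi\,b^\top V^{-1}b\big]\ge\mathbb E\Big[\Psi\sum_k\bar a_k^2\Big].$$

The last step uses $\sum_ky_k^2x_kx_k^\top\preceq V$. We combine the two displays and use $\bar a^2+\bar a\rho\ge-\rho^2/4$:

$$\mathbb E[\Psi W]\ge\mathbb E\Big[\Psi\sum_j\big(a_j\rho_j-\rho_j^2/4\big)\Big]. \tag{7}$$

**Step 2: deleting a point.** Deleting point $j$ changes $P_{kl}$ to $P_{kl}+P_{kj}P_{jl}/(1-p_j)$. Since $\sum_{k\ne j}P_{jk}^2\le p_j(1-p_j)$,

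$$W(\xi^j)-W(\xi)=-2a_j+\frac{g_j^2-\sum_{k\ne j}P_{jk}^2y_k^2}{1-p_j}\ \ge\ -2a_j+\frac{a_j^2}{1-p_j}-p_j.$$

Put $u_j=2a_j+p_j$. The right-hand side is at least $-u_j$. Completing the square shows that it is also at least $-1$. Therefore

$$1-e^{t\min(u_j,1)}\le\rho_j\le1. \tag{8}$$

Moreover, $g_j=(Py)_j-p_jy_j$ and $\|Py\|^2\le y^\top Py\le W+d$. So

$$\sum_ja_j^2\le2\|Py\|^2+2\sum_jp_j^2\le2W+4d. \tag{9}$$

**Step 3: a scalar inequality.** Put $\kappa=t_0^{-1/2}\ge1$ and let $t\le t_0$. Omitting the index $j$, we claim that

$$F(\rho):=(a+\kappa)\rho-\rho^2/4+\kappa tu\ \ge\ -\frac{21a^2+5p}{\kappa}. \tag{10}$$

Since $F$ is concave, it suffices to check the two endpoints in (8). At the upper endpoint, $\kappa t\le1$ gives

$$F(1)\ge3\kappa/4-3|a|\ge-3a^2/\kappa.$$

Let $\rho_0$ be the lower endpoint. For $s\le1$ we have $|1-e^s|\le2|s|$ and $e^s\le1+s+s^2$. Hence $|\rho_0|\le2t|u|$ and $\rho_0+tu\ge-t^2u^2$. Using $t\le\kappa^{-2}$,

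$$F(\rho_0)\ge-\kappa t^2u^2-2t|a||u|-t^2u^2\ge-\frac{2u^2+2|a||u|}{\kappa}.$$

Finally, $2u^2\le16a^2+4p$ and $2|a||u|\le5a^2+p$. This proves (10).

**Step 4: integration.** Sum (10) over $j$, using (9), $\sum_ju_j\le2W+d$ and $\kappa t\le1/\kappa$. With $c(t)=2\kappa t+42/\kappa$, this gives

$$\sum_j\big((a_j+\kappa)\rho_j-\rho_j^2/4\big)\ge-c(t)W-\frac{90d}{\kappa}.$$

Multiply by $\Psi$, take expectations, and apply (6) and (7):

$$\big(1+c(t)\big)\,\partial_t\Phi-\kappa\tau\,\partial_\tau\Phi\le\frac{90d}{\kappa}\,\Phi\qquad(0\le t\le t_0,\ \tau>0).$$

Let $\tau(t)>0$ solve $\tau'=-\kappa\tau/(1+c(t))$ with $\tau(t_0)=\tau_0$. Along this curve, $\frac{d}{dt}\log\Phi(t,\tau(t))\le90d/\kappa$. Since $\Phi(0,\tau)=1$ for every $\tau$, we conclude that $\log\Phi(t_0,\tau_0)\le90dt_0/\kappa=90\,d\,t_0^{3/2}$. ∎

**Proof of Theorem 2.** Fix a source. A Poisson sample from $\mathcal M_i$ with mean size $2m$ is the union of two independent Poisson samples with mean size $m$, one from each component. Both have size exactly $m$ with probability at least $1/(e^2m)$, since $m!\le e\,m^{m+1/2}e^{-m}$. So the probability of any event for the merged sample is at most $e^2m$ times its probability for the Poisson sample.

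*(a)* Apply Markov's inequality and Proposition 3 with $t_0=(L/(45d))^{2/3}$. Then $90dt_0^{3/2}=2L$ and $3L/t_0\le38(d^2L)^{1/3}$. For the merged sample we get

$$\mathbb P\big(W<-38(d^2L)^{1/3}\big)\le e^2m\,e^{-L}. \tag{11}$$

*(b)* For a clean source, the labels of the Poisson sample are independent fair signs given the inputs. Let $\gamma$ be a standard Gaussian vector. For $0\le t<1/2$,

$$\mathbb E_y\,e^{t\,y^\top Py}=\mathbb E_\gamma\mathbb E_y\,e^{\sqrt{2t}\langle P\gamma,y\rangle}\le\mathbb E_\gamma\,e^{t\|P\gamma\|^2}=(1-2t)^{-r_i/2}.$$

The Chernoff bound for the chi-square distribution (Laurent & Massart, 2000) now gives $\mathbb P(W>2\sqrt{dL}+2L)\le e^{-L}$. For the merged sample the probability is at most $e^2m\,e^{-L}$. Since $L\le d$, the threshold is at most $4(d^2L)^{1/3}$.

*(c)* If $B_i=\infty$, the claim follows from (a). Otherwise put $f_j=\langle w_i^*,x_j\rangle/B_i\in[-1,1]$. Let $\widetilde W$ be the statistic $W$ for the labels $(y_j-f_j)/2\in[-1,1]$. It also satisfies (11). Since $Pf=f$,

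$$nq_i=\sum_j(2y_jf_j-f_j^2)+\sum_jp_j(y_j-f_j)^2+4\widetilde W.$$

We have $p_j(y_j-f_j)^2\ge p_j-2p_j|f_j|\ge p_j-p_j^2-f_j^2$. With $X_j=y_jf_j-f_j^2$, it follows that

$$nq_i\ge r_i-n\hat\ell_i^{\,2}+2\sum_jX_j+4\widetilde W.$$

As $|X_j|\le2|f_j|\le2$, we have $e^{-X_j/4}\le1-(y_jf_j-2f_j^2)/4$. By independence and Markov's inequality, with probability at least $1-e^{-L}$,

$$\sum_jX_j\ge n\Delta_i^2\Big(\frac1{B_i}-\frac2{B_i^2}\Big)-4L\ge\frac{n\Delta_i^2}{2B_i}-4L.$$

The total error is $152(d^2L)^{1/3}+8L\le n\zeta$, which gives (c).

Over all sources, the failure probabilities sum to at most $N(3e^2m+1)e^{-L}\le\delta$. ∎

## C. Remaining proofs

### C.1. Proof of Corollary 1

We use the closed form of the solution of (1), which appears in Anava & Levy (2016). Let $\Lambda=\lambda/\sqrt m=4\zeta\sqrt N$, and let $\theta$ solve $\sum_i(\theta-q_i)_+^2=\Lambda^2$. The objective equals

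$$\theta-\sum_i\alpha_i(\theta-q_i)+\Lambda\|\alpha\|_2.$$

By Cauchy–Schwarz this is at least $\theta$, with equality exactly when $\alpha_i\propto(\theta-q_i)_+$.

We have $\theta-\min_iq_i\ge\Lambda/\sqrt N=4\zeta$. By Theorem 2(a) and (b), every clean score is within $2\zeta$ of $\min_iq_i$. So every clean weight is at least $\frac12\max_i\alpha_i$, and $\sum_i\alpha_i^2\le\max_i\alpha_i\le2/k$. This proves (i).

The $k$ clean scores are at most $d/n+\zeta$, so $\theta\le d/n+\zeta+\Lambda/\sqrt k$. A source with positive weight has $q_i<\theta$, and Theorem 2(c) gives (ii). ∎

### C.2. Proof of Proposition 1

Let $\mu=0.01\sqrt{d/m}$. Under $\mathcal D_T$, the input is uniform on the basis vectors $e_1,\dots,e_d$ and $\mathbb E[y\mid x]=\mu$. The distribution $\mathcal D_1$ is a mixture:

- with probability $0.01$, the input is uniform on the basis vectors and $\mathbb E[y\mid x]=-100\mu$;
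- otherwise, $x=e_1$ and the label is a fair sign.

Then $\mathbb E[y\,\mathbf 1\{x=e_l\}]$ equals $\mu/d$ under $\mathcal D_T$ and $-\mu/d$ under $\mathcal D_1$. This gives $\epsilon_1=1-\epsilon_T$ and $d_{\mathcal H}(\mathcal D_1,\mathcal D_T)=\mu$.

Let $Y_l$ be the sum of the merged labels at $e_l$. By (2), the empirical discrepancy is $\frac1{2m}\sum_l|Y_l|$.

Consider a sum of independent centered variables $U_j$ with total variance $\sigma^2$. Its Wasserstein distance from $N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_j\mathbb E|U_j|^3$ (Goldstein, 2010). Here $|U_j|\le2$, so

$$\Big|\,\mathbb E|Y_l-\mathbb EY_l|-\sqrt{2\operatorname{Var}(Y_l)/\pi}\,\Big|\le2.$$

For a clean source, $Y_l$ has mean zero and variance $(2m/d)(1-\mu^2/d)$. For source 1, $Y_l$ has mean $0.02\sqrt{m/d}$. Its variance is at most $1.01m/d$ for $l\ge2$, and at most $2m$ for $l=1$. Hence, for $i\ge2$,

$$\mathbb E\,d_{\mathcal H}(S_i,S_T)\ge0.564\sqrt{\frac dm}-\frac dm,\qquad \mathbb E\,d_{\mathcal H}(S_1,S_T)\le0.411\sqrt{\frac dm}+\frac dm+\frac1{\sqrt m}.$$

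Each point changes a score by at most $1/m$. By McDiarmid's inequality, a one-sided deviation of $0.002\sqrt{d/m}$ has probability at most $e^{-cd}$. For large $C$, a union bound gives the stated scores.

Now move the total weight $\beta$ of the clean sources to source 1. This lowers the first term of (1) by at least $0.14\beta\sqrt{d/m}$ and raises the second by at most $\lambda\beta/\sqrt m$. So $\beta=0$ at the optimum if $\lambda<0.14\sqrt d$. ∎

We also verify the two remarks in Section 4.1. The $l$-th coordinate of the least-squares solution has the sign of $Y_l$, so this solution attains the supremum in (2).

Next, in this example one can take $B_1=4$, and $\Delta_1^2\ge\mu^2=10^{-4}d/m$. If $m/(dL)$ is large, a Chernoff bound shows that every $e_l$ occurs at least $m/(2d)$ times in $S_T$, with probability at least $1-\delta$. In that case all ranks equal $d$ and $\hat\ell_1^{\,2}\le(d/m)^2$. If $d/L$ is also large, Theorem 2(b) and (c) give $q_1>q_i$ for all $i\ge2$.

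### C.3. Proof of Proposition 2

Put $\psi=\phi(0)-\phi$. It is concave and non-decreasing, with $\psi(0)=0$ and $c=\sup\psi\in(0,\infty)$. By concavity, $\psi(u)\to-\infty$ as $u\to-\infty$.

Consider targets and sources with all labels equal to $1$ and finitely supported input laws $\mu,\nu$ on $(0,\infty)$. Let $G(\mu,\nu)=\mathbb E[nq^\phi]$. The substitution $w\mapsto-w$ shows that $G$ is symmetric. Suppose, for a contradiction, that $G(\mu,\nu)\ge G(\mu,\mu)$ for all $\mu,\nu$.

Let $\mu_s=(1-s)\mu+s\nu$. The function $G(\mu_s,\mu_{s'})$ is a symmetric polynomial in $(s,s')$. By assumption, its derivative in $s'$ vanishes at $s'=s\in(0,1)$. So it is constant on the diagonal, and $G(\mu,\mu)$ does not depend on $\mu$.

Now $G(\mu,\mu)=\mathbb E_{x\sim\mu^n}H(x)$, where

$$H(x)=\mathbb E_\sigma\sup_w\sum_j\psi(\sigma_jx_jw)$$

and the $\sigma_j$ are independent fair signs. The function $H$ is symmetric in its arguments. Comparing coefficients in the atom masses of $\mu$ therefore shows that $H$ is constant on $(0,\infty)^n$.

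We compare $x=(1,\varepsilon,\varepsilon^2,\dots,\varepsilon^{n-1})$ with $x'=(1,1,\varepsilon^2,\dots,\varepsilon^{n-1})$ as $\varepsilon\to0$. We may assume $\sigma_1=1$. Let $R$ be the length of the initial run of positive signs. Every term is at most $c$, so any $w$ with a nonnegative objective has all arguments $\sigma_jx_jw\ge-K$, where $K$ depends only on $\psi$ and $n$.

For $x$, the supremum tends to $cR$:

- The choice $w=\varepsilon^{1/2-R}$ gives $cR-o(1)$, which settles the case $R=n$.
- If $R<n$ and $w\ge0$, then $w\le K\varepsilon^{-R}$. Term $R+1$ is nonpositive and the later terms are $o(1)$.
- If $w<0$, then $w\ge-K$ and the objective is at most $o(1)$.

For $x'$, the same argument gives the limit $cR$ when $\sigma_2=1$. When $\sigma_2=-1$, we have $|w|\le K$ and $\psi(w)+\psi(-w)\le0$. The limit is then $0$ instead of $cR=c$.

Hence $H(x)-H(x')\to c/2>0$, which contradicts the constancy of $H$. ∎
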